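# Principal Components Are Optimal for Rigid-Invariant Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for comparing point clouds up to rotation, such as RISWIE, view each cloud through its principal axes. We determine how much any algorithm can learn beyond the leading axes. Let two centered $n$-point clouds have total variance at most one and principal standard deviations $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$. Put $\tau_k=\sum_{j>k}a_jb_j$. Their squared Procrustes–Wasserstein (PW) distance can be estimated within $\tau_k+\varepsilon$ in time $n^{O(k)}$. We prove that this is optimal for every pair of spectra in dimension polynomial in $k$. Under the randomized Exponential Time Hypothesis, error $\tau_k-\varepsilon$ requires time $\exp(k^{1-o(1)})$, even for clouds of polynomial size.

At the extreme, it is NP-hard, under randomized reductions, to distinguish almost congruent clouds from clouds at almost the largest possible distance. This holds for both PW and Gromov–Wasserstein. The same approach proves NP-hardness of robust graph isomorphism with the optimal gap, $1-\varepsilon$ versus $\varepsilon$. The earlier hardness result for that problem used an average-case hypothesis and had a much smaller gap.

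## 1 Introduction

The Procrustes–Wasserstein distance (Grave et al., 2019; Adamo et al., 2025) and the Gromov–Wasserstein (GW) distance (Mémoli, 2011) compare point clouds whose orientations and correspondences are unknown. Algorithms with guarantees for rigid alignment are available in fixed dimension (Ding & Xu, 2017) and in planted random models (Even et al., 2024; Niu et al., 2026). For general high-dimensional data, one uses local search or a cheaper distance.

Heile et al. (2025) propose such a distance, RISWIE. Its PCA version projects each cloud onto its own principal axes and matches the one-dimensional marginals up to permutation and sign. RISWIE is only a pseudometric. Its authors argue that this is unavoidable because recognizing congruent clouds is NP-hard. That argument does not work as stated: exact congruence is isomorphism of complete graphs colored by distances, which can be decided in quasi-polynomial time (Babai, 2016). Two questions therefore remain. Must an efficient distance confuse shapes that are very different? And could a better algorithm recover what is lost by keeping only the leading principal components?

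Existing hardness results do not settle these questions. Kravtsova (2024) pointed out that even NP-hardness of computing GW lacked a proof, and proofs were later given by Breitung, Gervens & Pörzgen (2026) and Soh (2026). Related graph distances are hard to compute exactly or within constant factors (Arvind et al., 2012; Grohe et al., 2018; Breitung, Gervens & Grohe, 2026). However, a multiplicative gap of any size may separate two distances that are both negligible on the scale of the data.

The closest earlier work is on *robust graph isomorphism*. O'Donnell et al. (2014) assume that random 3XOR is hard to refute. They deduce that graphs sharing a $1-\varepsilon$ fraction of their edges cannot be efficiently distinguished from graphs sharing at most $1-\varepsilon_0$, for a small absolute constant $\varepsilon_0$. They also note that the available NP-hardness reductions need vertex colors, which they could not remove without losing the gap.

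**Contributions.**

(i) We show that it is NP-hard to distinguish clouds that agree up to axis signs and a small motion of each point from clouds that are almost orthogonal under every rotation (Theorem 1).

(ii) We determine the trade-off between time and additive accuracy for PW, for every pair of spectra. Truncation to the leading principal components attains it (Theorem 2).

(iii) We deduce that no efficient algorithm improves appreciably on the independent coupling for PW or GW. Every efficient, stable, rigid-invariant distance must therefore confuse some almost maximally different shapes (Corollaries 1 and 2).

(iv) We prove that robust graph isomorphism is NP-hard with gap $1-\varepsilon$ versus $\varepsilon$ (Theorem 3).

## 2 Preliminaries

A *cloud* is a multiset of $n$ points in $\mathbb R^d$ with the uniform measure. We center all clouds, since the best translation for PW aligns the means. The *spectrum* of a cloud is the nonincreasing vector of square roots of its covariance eigenvalues. We write $a,b$ for the spectra of $X,Y$. We assume $\|a\|,\|b\|\le1$ and set $a_j=b_j=0$ for $j>d$.

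For a coupling $\pi$, let $C_\pi=\mathbb E_\pi[xy^\top]$. With $\|\cdot\|_*$ the nuclear norm,

$$
\mathrm{PW}^2(X,Y)=\min_{R\in O(d),\,\pi}\mathbb E_\pi\|Rx-y\|^2=\|a\|^2+\|b\|^2-2\max_\pi\|C_\pi\|_*. \tag{1}
$$

The GW distance is given by

$$
\mathrm{GW}^2(X,Y)=\min_\pi\mathbb E_{\pi\otimes\pi}\big(\|x-x'\|-\|y-y'\|\big)^2 .
$$

The independent coupling is feasible for both problems. It has $C_\pi=0$, so its PW cost is $\|a\|^2+\|b\|^2$.

Throughout, "NP-hard" refers to randomized polynomial-time reductions with bounded error. ETH denotes the randomized Exponential Time Hypothesis: 3SAT with $N$ clauses has no bounded-error algorithm running in time $2^{o(N)}$ (Impagliazzo et al., 2001). The accuracy $\varepsilon\in(0,1)$ is fixed, implied constants may depend on it, and instances are assumed large. Real numbers are handled to polynomially many bits, and we suppress the exponentially small rounding errors.

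We use the following two results.

**Label Cover** (Moshkovitz & Raz, 2010). For each $\delta_0>0$, a formula with $N$ clauses can be converted in polynomial time into a biregular bipartite graph $(W,W',E)$ of size $N^{1+o(1)}$, with maps $\pi_e:\Sigma\to\Sigma'$ between constant-size alphabets. A labeling $\lambda$ satisfies $e=(w,w')$ if $\pi_e(\lambda_w)=\lambda_{w'}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\delta_0$ fraction of the edges.

**Hanson–Wright inequality** (Rudelson & Vershynin, 2013). For uniform $\xi\in\{\pm1\}^d$, any matrix $A$, and an absolute constant $c>0$,

$$
\Pr\big[|\xi^\top A\xi-\operatorname{tr}A|>s\big]\le2\exp\!\big(-c\min\{s^2/\|A\|_F^2,\ s/\|A\|_{\rm op}\}\big).
$$

## 3 Methodology

The reduction has three steps: (i) it turns a formula into constraints on signs, (ii) it represents the signs by reflections of principal axes, and (iii) it marks small groups of points with random sign vectors. The marks ensure that only the diagonal entries of an orthogonal matrix can help to align the clouds.

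### 3.1 Problem Formulation

Let $\mathcal R$ be the set of $\ell\times\ell$ matrices of rank one with entries $\pm1$. It is a group under the entrywise product $\circ$ and is closed under negation.

**Definition 1 (Sign System).** A *sign system* has a variable set $V$, split into $\ell^2$ equal classes $V_{ij}$, and a list $U$ of constraints. A constraint $u$ specifies a variable $u_{ij}\in V_{ij}$ and a sign $c^u_{ij}$ for each position $(i,j)$. For uniform $u\in U$, each $u_{ij}$ must be uniform in $V_{ij}$. For $z\in[-1,1]^V$, define

$$
\operatorname{score}(z,u)=\max_{\alpha\in\mathcal R}\frac1{\ell^2}\sum_{i,j}\alpha_{ij}\,c^u_{ij}\,z(u_{ij})\in[0,1].
$$

**Lemma 1 (Hard Sign Systems).** *Fix $\rho,\delta\in(0,1)$. A formula with $N$ clauses can be converted in polynomial time into a sign system with constant $\ell$ and $|V|\le N^{1+o(1)}$ such that:*

*(i) if the formula is satisfiable, some $z\in\{\pm1\}^V$ has score at least $1-\rho$ on every constraint;*

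*(ii) otherwise, every $z\in[-1,1]^V$ has score above $\rho$ on at most a $\delta$ fraction of the constraints.*

The lemma uses the graph test of Samorodnitsky & Trevisan (2000). Its proof follows the Fourier analysis of Håstad (2001) and Håstad & Wigderson (2003).

To control covariances we need a small family of reflections. Assign distinct nonzero vectors $\omega_j\in\mathbb F_2^L$ to the $d$ coordinates, with $2^L\le2d$. Let $\mathcal H_d$ be the list of matrices $\operatorname{diag}((-1)^{\omega_j\cdot\gamma})_j$ for $\gamma\in\mathbb F_2^L$. Applying all of them to a cloud makes its mean zero and its covariance diagonal. It preserves the second moment of each coordinate.

> **Algorithm 1: From a sign system to two clouds**
>
> **Input:** a sign system, spectra $a,b\in\mathbb R^d$, and an integer $K$ with $d\le2^K\le d^3$.
>
> 1. **Slots.** Put $d_0=K|V|$ and identify $\mathbb Z_{d_0}$ with $[K]\times V$. Coordinate $j$ belongs to slot $s(j)=j\bmod d_0$.
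> 2. **Patterns.** For $\mathbf u\in U^K$ and $\boldsymbol\alpha\in\mathcal R^K$, define unit vectors $p,q\in\mathbb R^{d_0}$. In slot $(t,u^t_{ii'})$ their entries are $\alpha^t_{ii'}/(\ell\sqrt K)$ and $c^{u^t}_{ii'}\alpha^t_{ii'}/(\ell\sqrt K)$, respectively. All other entries are zero.
> 3. **Names.** Identify $U$ with $\mathbb Z_m$. Draw $d^{11}$ independent uniform seeds $r\in\mathbb Z_m^K$. Each seed gives $m$ *names*, carrying the tuples $\mathbf u=r+(l,\dots,l)$ for $l\in\mathbb Z_m$. Give each name an independent uniform mark $\xi\in\{\pm1\}^d$.
> 4. **Points.** For each name and each $\boldsymbol\alpha\in\mathcal R^K$, add to $X_0$ and $Y_0$ the points
> $$x_j=\sqrt{d_0}\,a_j\,\xi_j\,p_{s(j)},\qquad y_j=\sqrt{d_0}\,b_j\,\xi_j\,q_{s(j)}.$$
> 5. **Return** the multisets $X=\mathcal H_dX_0$ and $Y=\mathcal H_dY_0$.

Thus $Y$ lists the local solutions of the constraints, and $X$ lists those of their homogeneous versions. This pairing goes back to Cai et al. (1992) and is also used by O'Donnell et al. (2014). Here it must withstand every orthogonal transformation, which is the purpose of the marks.

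### 3.2 Theoretical Properties

We first state the guarantee of Algorithm 1 and then derive the time–accuracy trade-off. All proofs are in the Appendix.

**Theorem 1 (Almost Congruent or Almost Orthogonal).** *For every $\varepsilon$ there are a function $T(N)=N^{1+o(1)}$ and a randomized algorithm with the following property. The input is a formula with $N$ clauses and spectra $a,b\in\mathbb R^d$ satisfying*

$$
d\ge N,\qquad\max(a_1,b_1)^2\le\frac1{T(N)\log^2d}.
$$

*In time $d^{O(1)}$, the algorithm outputs centered clouds $X,Y$ of equal size, with covariances $\operatorname{diag}(a)^2$ and $\operatorname{diag}(b)^2$, such that:*

*(i) If the formula is satisfiable, there are a diagonal sign matrix $S$ and a bijection $\pi:X\to Y$ with*

$$\|Sx-\pi(x)\|^2\le\|a-b\|^2+\varepsilon\quad\text{for every }x\in X.$$

*(ii) Otherwise, with probability $1-o(1)$, the following holds for every $R\in O(d)$. All but a $1/d$ fraction of the points $x\in X$ satisfy*

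$$\max_{y\in Y}|\langle Rx,y\rangle|\le\varepsilon .$$

*On this event, $\|C_\pi\|_*\le\varepsilon+2/d$ for every coupling $\pi$.*

We may take $a=b$ with distinct entries. The principal axes are then known and already paired, and in case (i) only their signs are unknown. Case (ii) needs no constraint on marginals, so it also applies to nearest-neighbor and partial matchings.

The $j$th coordinates of $X$ and $Y$ have the laws of $a_j\zeta$ and $b_j\zeta$, for one symmetric variable $\zeta$ of variance one. For simple spectra, squared RISWIE therefore equals $\|a-b\|^2/d$ in both cases. This is the Gaussian formula of Heile et al. (2025, Theorem 3).

For general spectra, recall that $\tau_k=\sum_{j>k}a_jb_j$.

**Theorem 2 (Optimality of Principal Components).** *Fix $\varepsilon,\beta\in(0,1)$.*

*(i) **Upper bound.** For every $k\ge1$, $\mathrm{PW}^2(X,Y)$ can be computed with additive error at most $\tau_k+\varepsilon$ in deterministic time $n^{O(k)}d^{O(1)}$. The algorithm uses only the two spectra and the projections onto the top $O(k)$ principal axes.*

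*(ii) **Lower bound.** Assume ETH. Let $(a^{(k)},b^{(k)})_{k\ge1}$ be any sequence of pairs of spectra that can be written down in time $k^{O(1)}$. No randomized algorithm running in time $\exp(k^{1-\beta})\,n^{O(1)}$ achieves error $\tau_k-\varepsilon$ on all clouds with spectra $a^{(k)},b^{(k)}$, for all large $k$. The hard clouds have $k^{O(1)}$ points.*

On clouds of this size, the upper bound takes time $\exp(O(k\log k))$. Both the error $\tau_k$ and the exponent of $k$ are therefore sharp.

For example, suppose that $a_j^2=b_j^2$ is proportional to $1/j$, with total variance one. Then $\tau_k=1-\gamma+o(1)$ at $k=\lfloor d^\gamma\rfloor$, for $0<\gamma<1$. Under ETH, the optimal error achievable on clouds of polynomial size in time $\exp(d^{\gamma})$ is thus $1-\gamma$, up to an arbitrarily small constant.

## 4 Applications

### 4.1 Gromov–Wasserstein and Other Invariant Distances

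**Corollary 1 (The Independent Coupling Cannot Be Improved).** *For every $\varepsilon$, it is NP-hard to distinguish the following cases for centered clouds on the unit sphere with covariance $I/d$.*

*(i) After a change of axis signs, a bijection moves every point by at most $\varepsilon$. Moreover, $\mathrm{PW}^2$ and $\mathrm{GW}^2$ are each at most $\varepsilon$ times the corresponding cost of the independent coupling.*

*(ii) $\mathrm{PW}^2$ and $\mathrm{GW}^2$ are each at least $1-\varepsilon$ times the corresponding cost of the independent coupling.*

*Under ETH, distinguishing them requires time $\exp(d^{1-o(1)})$.*

The cost of a given coupling is easy to evaluate. It is therefore also hard to *find* a coupling that saves more than an $\varepsilon$ fraction of the trivial cost, even when one exists that saves all but an $\varepsilon$ fraction.

**Definition 2 (Stable Dissimilarity).** A nonnegative function $D$ of two clouds in the unit ball is *stable* if there is a function $\omega$ with the following properties. It is independent of $n$ and $d$, and $\omega(s)\to0$ as $s\to0$. Moreover, $D(X,Y)\le\omega(s)$ whenever $\max_x\|Rx-\pi(x)\|\le s$ for some $R\in O(d)$ and some bijection $\pi$.

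Any rigid-invariant pseudometric that is uniformly Lipschitz or Hölder in a Wasserstein distance is stable.

**Corollary 2 (Efficient Distances Confuse Different Shapes).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $D$ be stable and computable to any fixed accuracy in randomized polynomial time. For every $\varepsilon$ there are centered clouds on a unit sphere with*

$$D(X,Y)\le\varepsilon\qquad\text{and}\qquad\mathrm{PW}^2(X,Y)\ge2-\varepsilon .$$

The largest possible value of $\mathrm{PW}^2$ here is $2$. So the obstruction suggested by Heile et al. does exist once stability is required.

### 4.2 Robust Graph Isomorphism

For graphs, random edges can play the role of the marks. The resulting random blow-up resembles the one used by Makarychev et al. (2014) for maximum quadratic assignment. Here it is applied to two graphs that, in the positive case, almost coincide.

**Theorem 3 (Robust Graph Isomorphism).** *For every $\varepsilon$ there is a degree bound for which the following problem is NP-hard. The input is two graphs obeying that bound, with equal numbers of vertices and equal numbers of edges. The task is to distinguish:*

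*(i) some vertex bijection preserves at least a $1-\varepsilon$ fraction of the edges;*

*(ii) every vertex bijection preserves at most an $\varepsilon$ fraction of the edges.*

## 5 Discussion

These results give a worst-case justification for comparing shapes through their leading principal components. With time $\exp(k^{1+o(1)})$, one can align the top $k$ components of clouds of polynomial size. With substantially less time, one cannot tell whether the remaining components match as well as their variances allow or are uncorrelated. The upper bound aligns the leading components jointly, and we do not claim that RISWIE's axis-by-axis matching attains it.

The results have two limitations. First, the instances are adversarial and high-dimensional. They do not conflict with the performance of RISWIE on two- and three-dimensional data, or with recovery in planted models. Second, the reductions are randomized and their polynomial exponents depend on $\varepsilon$. We leave open deterministic reductions and polynomially small $\varepsilon$.

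## A Appendix: Theorems and Proofs

### A.1 Proof of Lemma 1

Let $\eta\le\rho/4$ be a power of $1/2$. Apply the Label Cover theorem with $\delta_0=\eta\rho^4\delta$. Then choose $\ell$ so large that

$$
2/\ell\le\rho^4\delta/4,\qquad\ell|\Sigma|e^{-\eta\ell/3}\le\delta/2 .
$$

Let each $V_{ij}$ be a copy of $W\times\mathbb F_2^\Sigma$. To sample a constraint, choose a uniform $w'\in W'$. Then choose independently:

- for each row $i$, a uniform $f_i\in\mathbb F_2^{\Sigma'}$;
- for each column $j$, a uniform edge $e_j=(w_j,w')$ at $w'$ and a uniform $g_j\in\mathbb F_2^\Sigma$;
- for each position, a uniform bit $\kappa_{ij}$ and a vector $\mu_{ij}\in\mathbb F_2^\Sigma$ of independent Bernoulli$(\eta)$ bits.

If, for some column $j$ and label $\sigma$, more than $2\eta\ell$ of the bits $\mu_{ij}(\sigma)$ equal one, reset all the vectors $\mu_{ij}$ to zero. By Chernoff's bound, this happens with probability at most $\delta/2$. Set

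$$
u_{ij}=\big(w_j,\ g_j+f_i\circ\pi_{e_j}+\mu_{ij}+\kappa_{ij}\mathbf 1\big),\qquad c^u_{ij}=(-1)^{\kappa_{ij}},
$$

where $f_i\circ\pi_{e_j}$ denotes composition. The experiment has polynomially many equally likely outcomes, which form the list $U$. Biregularity and the uniformity of $g_j$ make $u_{ij}$ uniform in $V_{ij}$.

**Satisfiable case.** Let $\lambda$ satisfy every edge, and put $z(w,h)=(-1)^{h(\lambda_w)}$ in every class. Then

$$
c^u_{ij}z(u_{ij})=(-1)^{f_i(\lambda_{w'})}(-1)^{g_j(\lambda_{w_j})}(-1)^{\mu_{ij}(\lambda_{w_j})}.
$$

This differs from a member of $\mathcal R$ in at most a $2\eta$ fraction of the positions. The score is at least $1-4\eta\ge1-\rho$.

**Unsatisfiable case.** Fix $z\in[-1,1]^V$, and first consider the experiment without the reset. Put $M_{ij}=c^u_{ij}z(u_{ij})$. The score is at most $\|M\|_{\rm op}/\ell$, so

$$
\operatorname{score}(z,u)^4\le\ell^{-4}\sum_{i,i',j,j'}M_{ij}M_{i'j}M_{i'j'}M_{ij'}. \tag{2}
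$$

Terms with $i=i'$ or $j=j'$ contribute at most $2/\ell$.

Condition on $w'$. Let $F^{ij}(f;e,g)$ be the expectation of $M_{ij}$ given $f_i=f$ and $(e_j,g_j)=(e,g)$. View this kernel as an operator between the $L^2$ spaces of its two arguments. The expectation of each remaining term in (2) is the trace of a product of four such operators or their adjoints. By Hölder's inequality and AM–GM, it is at most the average of their fourth powers in the Schatten $4$-norm.

Fix one position and drop its superscript. Expand $z(w,\cdot)$ in the characters $\chi_S(h)=(-1)^{\sum_{\sigma\in S}h(\sigma)}$. Let $\pi_e[S]$ be the set of labels with an odd number of preimages in $S$. Averaging over $\kappa$ and $\mu$ gives

$$
F(f;e,g)=\sum_{|S|\text{ odd}}\hat z_w(S)(1-2\eta)^{|S|}\chi_S(g)\chi_{\pi_e[S]}(f),\qquad e=(w,w').
$$

By orthogonality of characters,

$$
\|F\|_4^4=\mathbb E_{f,f'}\big(\mathbb E_{e,g}F(f;e,g)F(f';e,g)\big)^2=\sum_{B\subseteq\Sigma'}P_{w'}(B)^2,
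$$

where

$$
P_{w'}(B)=\mathbb E_{e=(w,w')}\sum_{\substack{|S|\text{ odd}\\ \pi_e[S]=B}}\hat z_w(S)^2(1-2\eta)^{2|S|}.
$$

Parseval's identity gives $\sum_BP_{w'}(B)\le1$. Also $P_{w'}(\varnothing)=0$, because $|\pi_e[S]|$ and $|S|$ have the same parity.

Define a random labeling as follows. Vertex $w$ picks an odd set $S$ with probability $\hat z_w(S)^2$, and then a uniform element of $S$. Vertex $w'$ picks $B$ with probability $P_{w'}(B)$, and then any element of $B$. Any remaining probability is assigned arbitrarily. When $\pi_e[S]=B$, the edge is satisfied with probability at least

$$1/|S|\ge4\eta e^{-4\eta|S|}\ge4\eta(1-2\eta)^{2|S|}.$$

Hence $\delta_0\ge4\eta\,\mathbb E_{w'}\|F\|_4^4$. It follows that

$$\mathbb E\operatorname{score}(z,u)^4\le2/\ell+\delta_0/(4\eta)\le\rho^4\delta/2.$$

By Markov's inequality, the score exceeds $\rho$ with probability at most $\delta/2$. The reset adds at most $\delta/2$. ∎

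### A.2 Proof of Theorem 1

Put $\rho=\varepsilon/7$ and choose $\delta$ with $2\delta^\rho\le2^{-4}$. Apply Lemma 1 and Algorithm 1. Choose $T(N)=N^{1+o(1)}$ with $T(N)\ge\max(N,|V|)\log N$. Since $N\le d$ and $2^K\le d^3$, the size $n_0$ of $X_0$ and the running time are $d^{O(1)}$. Set

$$
\theta^2=d_0\max(a_1,b_1)^2=O\!\left(\frac1{\log N\log d}\right). \tag{3}
$$

Every coordinate of every point has absolute value at most $\theta$.

**Covariances and norms.** Among the names arising from one seed, each $u^t$ runs through $U$ exactly once. So each slot is active for an $\ell^2/|V|$ fraction of the points, and $p_s^2$ and $q_s^2$ both average to $1/d_0$. After applying $\mathcal H_d$, the means and covariances are as claimed.

For a nonnegative nonincreasing sequence $\varphi$, the sums over any two residue classes modulo $d_0$ differ by at most $\varphi_1$. Thus, for every slot $s$,

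$$
\Big|d_0\sum_{s(j)=s}\varphi_j-\sum_j\varphi_j\Big|\le\theta^2\qquad\text{for }\varphi_j=a_j^2,\ b_j^2,\ a_jb_j. \tag{4}
$$

In particular, $\|x\|^2\le\|a\|^2+\theta^2\le2$, and likewise for $y$.

**Satisfiable case.** Take $z$ from Lemma 1(i), and let $\alpha^u\in\mathcal R$ attain its score on $u$. Put $S_{jj}=z(v)$ when $s(j)=(t,v)$. Within each name, match the point $x$ indexed by $(\alpha^t)_t$ to the point $y$ indexed by $(\alpha^t\circ\alpha^{u^t})_t$. This is a bijection. By (4),

$$
\langle Sx,y\rangle\ge\langle a,b\rangle\frac1K\sum_t\operatorname{score}(z,u^t)-\theta^2\ge\langle a,b\rangle-\rho-\theta^2 .
$$

Therefore $\|Sx-y\|^2\le\|a-b\|^2+2\rho+4\theta^2$. The matrix $S$ commutes with every $h\in\mathcal H_d$, so matching $hx$ to $hy$ proves (i).

**Unsatisfiable case.** Fix $R\in O(d)$, independently of the seeds and marks.

*Step 1: Expected inner products.* If $x\in X_0$ and $y\in Y_0$ have different names, then $\langle Rx,y\rangle$ has mean zero over the marks. For points with the same name, define

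$$
z_t(v)=\frac{d_0}2\sum_{s(j)=(t,v)}R_{jj}a_jb_j .
$$

By (4), $z_t\in[-1,1]^V$. Only diagonal entries of $R$ survive averaging over the mark. Since $\mathcal R$ is closed under products and negation,

$$
\big|\mathbb E_\xi\langle Rx,y\rangle\big|\le\frac2K\sum_t\operatorname{score}(z_t,u^t). \tag{5}
$$

Call a name *correlated* if more than $\rho K$ of these scores exceed $\rho$. For every other name, (5) is at most $4\rho$.

The tuple of any one name is uniform in $U^K$. By Lemma 1(ii), the name is correlated with probability at most $2^K\delta^{\rho K}\le d^{-4}$. Apply Hoeffding's inequality to the $d^{11}$ independent seeds. Except with probability $e^{-2d^3}$, the fraction of correlated names is at most $2d^{-4}$.

*Step 2: Deviations.* Fix the seeds. Call $(x,y)\in X_0\times Y_0$ *deviant* if $\langle Rx,y\rangle$ differs from its mean by more than $\rho$.

If the names differ, condition on the mark of $y$. The inner product is then a Rademacher sum whose coefficient vector has norm at most $\sqrt2\theta$. If the names agree, it is a quadratic form in their common mark, with operator norm at most $\theta^2$ and Frobenius norm at most $\sqrt2\theta$. By Hoeffding's inequality and Hanson–Wright, the probability of deviance in either case is at most

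$$2e^{-c'\rho^2/\theta^2}\le e^{-1}n_0^{-3},$$

where $c'>0$ is absolute and we used (3).

Call a name $\nu$ *noisy* if some deviant pair has its first point named $\nu$. Choose one such pair, and call the name of its second point the *witness* of $\nu$. Join each noisy name to its witness, omitting loops. This graph has an orientation with out-degree at most one, so it is 3-colorable. If there are at least $3d^3$ noisy names, there is therefore a set $I$ of $d^3$ names such that each $\nu\in I$ has a witness in $\{\nu\}\cup I^c$.

Fix $I$ and condition on all marks outside it. For $\nu\in I$, consider the event that some deviant pair has its first point named $\nu$ and its second point named in $\{\nu\}\cup I^c$. It depends only on the mark of $\nu$. These events are thus independent, and each has probability at most $1/(en_0)$. There are at most $n_0^{d^3}$ choices of $I$. So, except with probability $e^{-d^3}$, there are fewer than $3d^3$ noisy names. They form less than a $d^{-4}$ fraction of all names.

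*Step 3: All orthogonal matrices.* A point whose name is neither correlated nor noisy satisfies $|\langle Rx,y\rangle|\le5\rho$ for all $y\in Y_0$. The group $O(d)$ has a $\rho$-net in operator norm of size at most $(3/\rho)^{d^2}$. With probability $1-o(1)$, Steps 1 and 2 succeed throughout the net. Replacing $R$ by a nearest net point changes each inner product by at most $2\rho$. Hence, for every $R\in O(d)$, all but a $3d^{-4}$ fraction of $X_0$ satisfy $\max_{y\in Y_0}|\langle Rx,y\rangle|\le\varepsilon$.

Apply this to the matrices $h'Rh$ with $h,h'\in\mathcal H_d$, and take a union bound over $h'$. The exceptional fraction of $X$ is at most $2d\cdot3d^{-4}\le1/d$. Finally, $\|C_\pi\|_*=\max_R\mathbb E_\pi\langle Rx,y\rangle$, and all inner products are at most $2$. This gives $\|C_\pi\|_*\le\varepsilon+2/d$. ∎

### A.3 Proof of Theorem 2

Put $\rho=\varepsilon/8$ and express both clouds in principal coordinates.

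**Splitting the cross-covariance.** By Cauchy–Schwarz, $C_\pi=\operatorname{diag}(a)Q\operatorname{diag}(b)$ for a matrix $Q$ with $\|Q\|_{\rm op}\le1$. For any contraction $Q'$ and nonnegative nonincreasing sequences $a',b'$, padded with zeros, we have

$$\|\operatorname{diag}(a')Q'\operatorname{diag}(b')\|_*\le\sum_ja'_jb'_j$$

(Horn & Johnson, 1991, Theorem 3.3.14). Split $C_\pi$ into four blocks after coordinate $m$, and call the diagonal blocks $C^{\rm head}_\pi$ and $C^{\rm tail}_\pi$. Applying the inequality to each block gives

$$
\|C^{\rm head}_\pi\|_*\le\sum_{j\le m}a_jb_j,\qquad\|C^{\rm tail}_\pi\|_*\le\tau_m,
$$

$$
\|C^{\rm head}_\pi\|_*\le\|C_\pi\|_*\le\|C^{\rm head}_\pi\|_*+\|C^{\rm tail}_\pi\|_*+e_m, \tag{6}
$$

where $e_m=\sum_{j\le m}(a_jb_{m+j}+b_ja_{m+j})$.

By Cauchy–Schwarz, $e_m^2\le2\sum_{m<j\le2m}(a_j^2+b_j^2)$. These intervals are disjoint as $m$ doubles. With $J=\lceil4/\rho^2\rceil$, it follows that for every $m_0\ge1$,

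$$
e_m\le\rho\quad\text{for some }m\in\{m_0,2m_0,\dots,2^{J-1}m_0\}. \tag{7}
$$

**Upper bound.** Choose $m$ by (7) with $m_0=k$, replacing it by $d$ if it is larger. Project both clouds onto their first $m$ coordinates. Let $C$ be a cross-covariance of the projections with the largest nuclear norm, $H$.

We approximate $H$ by Maurey's sampling argument. Under the optimal coupling, put $Z=\mathbb E\|x\|\|y\|\le1$. The case $Z=0$ is trivial. Otherwise, $C/Z$ is a convex combination of matrices $xy^\top/(\|x\|\|y\|)$, each of Frobenius norm one. Sampling $r=\lceil m/\rho^2\rceil$ of them shows that some average $A$ of $r$ such matrices satisfies

$$\|ZA-C\|_*\le\sqrt m\,\|ZA-C\|_F\le\sqrt{m/r}\le\rho.$$

An orthogonal matrix $R$ maximizing $\operatorname{tr}(RA)$ then has $\operatorname{tr}(RC)\ge H-2\rho$.

Enumerate the at most $n^{2r}$ possible averages. For each one, compute $R$ and solve the assignment problem maximizing $\mathbb E\langle Rx,y\rangle$. The best value $\hat H$ lies in $[H-2\rho,H]$. By (6), the original clouds satisfy

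$$\hat H\le\max_\pi\|C_\pi\|_*\le\hat H+\tau_m+3\rho.$$

Output $\|a\|^2+\|b\|^2-2\hat H-\tau_m$. By (1), its error is at most $\tau_m+6\rho\le\tau_k+\varepsilon$.

**Lower bound.** Given a formula with $N$ clauses, put $k=\lceil N^{1+\beta/2}\rceil$ and $(a,b)=(a^{(k)},b^{(k)})$. We may assume $\tau_k\ge\varepsilon$, since a negative error is impossible. Thus $k<d\le k^{O(1)}$.

Choose $m\le k$ by (7) with $m_0=\lfloor k/2^J\rfloor$. Then

$$a_{m+1}^2,\ b_{m+1}^2\le1/m\le1/(T(N)\log^2d).$$

Apply Theorem 1 with accuracy $\rho$ to $(a_j)_{j>m}$ and $(b_j)_{j>m}$, padded with zeros to length $d$. Delete the padded coordinates, which vanish identically, and call the resulting clouds $X'',Y''$. Define

$$
X=\mathcal H_m(a_1,\dots,a_m)\times X'',\qquad Y=\mathcal H_m(b_1,\dots,b_m)\times Y''.
$$

These clouds are centered, have spectra $a,b$, and have $k^{O(1)}$ points.

If the formula is satisfiable, match equal sign patterns in the first factor and use Theorem 1(i) in the second. This gives

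$$\mathrm{PW}^2(X,Y)\le\|a-b\|^2+\rho.$$

Otherwise, with probability $1-o(1)$, every coupling has $\|C^{\rm tail}_\pi\|_*\le2\rho$. Equations (1) and (6) then give

$$\mathrm{PW}^2(X,Y)\ge\|a-b\|^2+2\tau_m-6\rho.$$

The two thresholds differ by at least $2\tau_k-7\rho>2(\tau_k-\varepsilon)$. An estimate with error $\tau_k-\varepsilon$ therefore decides the formula. The total time would be $\exp(k^{1-\beta})k^{O(1)}=2^{o(N)}$, contradicting ETH. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Apply Theorem 1 with a small accuracy $\rho$. In Algorithm 1, take $K=\lceil2\log_2N\rceil$. Let $d$ be the least multiple of $d_0$ above $T(N)\log^3N$, and put $a_j=b_j=d^{-1/2}$. The hypotheses hold, $d=N^{1+o(1)}$, and all points are unit vectors. For small enough $\rho$, the assertions about displacements and PW follow from Theorem 1 and (1).

It remains to treat GW. By Hoeffding's inequality, (3), and a union bound, with probability $1-o(1)$ any two points of $X$ with different names satisfy $|\langle x,x'\rangle|\le\rho$. Two random points share a name with probability at most $d^{-11}$. Since $\mathbb E\langle x,x'\rangle^2=1/d$, we obtain $\mathbb E\langle x,x'\rangle^4\le2\rho^2/d$. The same holds for $Y$.

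For $s\in[-1,1]$,

$$\big|\sqrt{2-2s}-\sqrt2+s/\sqrt2\big|\le s^2 .$$

For every coupling,

$$\mathbb E_{\pi\otimes\pi}\big(\langle x,x'\rangle-\langle y,y'\rangle\big)^2=2/d-2\|C_\pi\|_F^2 .$$

Let $G(\pi)^2$ be the GW cost of $\pi$. The triangle inequality in $L^2(\pi\otimes\pi)$ now gives

$$
\Big|\sqrt d\,G(\pi)-\sqrt{1-d\|C_\pi\|_F^2}\Big|\le3\rho. \tag{8}
$$

We evaluate $d\|C_\pi\|_F^2$ in three cases.

- For the independent coupling, it is zero.
- In the satisfiable case, the bijection of Theorem 1 has $d\|C_\pi\|_F^2\ge\|C_\pi\|_*^2\ge1-\rho$.
- In the unsatisfiable case, every coupling has $d\|C_\pi\|_F^2\le d\|C_\pi\|_{\rm op}\|C_\pi\|_*\le2\rho$, because $\|C_\pi\|_{\rm op}\le1/d$.

Substituting into (8) and taking $\rho$ small proves the assertions about GW. The time bound follows from $d=N^{1+o(1)}$. ∎

**Corollary 2.** Suppose that $D(X,Y)>\varepsilon$ for all centered clouds on a unit sphere with $\mathrm{PW}^2\ge2-\varepsilon$. Choose $0<s\le\varepsilon/2$ with $\omega(s)\le\varepsilon/2$, and apply Corollary 1 with parameter $s$. Then $D\le\varepsilon/2$ in the first case and $D>\varepsilon$ in the second. Evaluating $D$ to accuracy $\varepsilon/5$ would put NP in BPP. ∎

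### A.5 Proof of Theorem 3

We use two published results.

- There are constants $\Delta$ and $\gamma>0$ such that the following is NP-hard for every $\eta>0$. The input is a system of three-variable linear equations over $\mathbb F_2$, with each variable in at most $\Delta$ equations. The task is to distinguish a satisfiable fraction of at least $1-\eta$ from one of at most $1-\gamma$ (Håstad, 2001; see Khot et al., 2017, for the bounded-occurrence form).
- Suppose a two-prover game has bounded answer sets and value at most $1-\gamma'$. Its $t$-fold repetition has value at most $2^{-ct}$, where $c>0$ depends only on $\gamma'$ and the answer bound (Raz, 1998).

**The game.** Choose a uniform equation $e$, a uniform solution $\alpha$ of its homogeneous version, and a uniform variable $v\in e$. The first prover receives $(e,\alpha)$ and returns a solution $\beta$ of $e$. The second receives $(v,\alpha_v)$ and returns a bit. They win if that bit is $\beta_v$.

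The second prover's answers to the questions $(v,0)$ form an assignment. In the negative case, it violates at least a $\gamma$ fraction of the equations. For each violated equation, the provers lose when $\alpha=0$ for at least one choice of $v$. The value is therefore at most $1-\gamma/12$.

Put $\rho=\varepsilon/12$. Choose $t$ so that the repeated game has value at most $\rho/6$ in the negative case, and then take $\eta=\rho^2/t$.

Let $\mathcal U$ and $\mathcal V$ be the sets of $t$-tuples of equations and of variables, discarding unused variables. Write $u\sim v$ if $v_r\in u_r$ for every $r$. Let $A_u$ and $B_u$ be the sets of tuples of homogeneous and actual local solutions, respectively. Each has size $Q=4^t$. Write $\alpha|_v\in\mathbb F_2^t$ for the restriction of such a tuple to $v\sim u$.

**The graphs.** Let $M=3^t|\mathcal U|$, the number of pairs $u\sim v$. The *names* are the elements of $(\mathcal U\cup\mathcal V)\times[M]$. A *link* is a pair of names $(u,i),(v,j)$ with $u\sim v$. Select each of the $M^3$ links independently with probability $p=\Lambda/M$, where $\Lambda$ is a large constant. The expected number selected is $E_0=\Lambda M^2$.

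The graph $G$ has vertices $(u,i,\alpha)$ for $\alpha\in A_u$ and $(v,j,\sigma)$ for $\sigma\in\mathbb F_2^t$. Over each link lie $Q$ *potential edges*

$$\{(u,i,\alpha),\ (v,j,\alpha|_v)\},\qquad\alpha\in A_u.$$

They belong to $G$ exactly when the link is selected. Define $H$ using the same selected links, with $B_u$ in place of $A_u$. The two graphs have equally many edges. They also have the same number of vertices,

$$n\le2QM^2=2QE_0/\Lambda .$$

**Positive case.** Let $z$ satisfy at least a $1-\eta$ fraction of the equations. Map $(v,j,\sigma)$ to $(v,j,\sigma+z|_v)$. If $z$ satisfies all the equations of $u$, map $(u,i,\alpha)$ to $(u,i,\alpha+z|_u)$. For other $u$, use any bijection $A_u\to B_u$.

Edges can be lost only at tuples $u$ of the second kind, which form at most a $t\eta=\rho^2$ fraction of $\mathcal U$. By Markov's inequality, at most $\rho QE_0$ edges are lost with probability at least $1-\rho$.

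**Negative case.** For a vertex bijection $\pi$, divide the preserved edges into three classes.

*Both endpoints keep their names.* For fixed $i,j$, the new labels of the vertices that keep their names define strategies for the repeated game. Extend these strategies arbitrarily to the other questions. The bound on the value of the game shows that this class has expected size at most $\rho QE_0/6$.

Links contribute independently, and each contributes at most $Q$ edges. By Chernoff's bound, the class has size at least $\rho QE_0$ with probability at most $2^{-\rho E_0}$. The class depends only on which vertices keep their names and on their new labels, so there are at most $(Q+1)^n$ cases. For large $\Lambda$, with probability $1-o(1)$ the class has size below $\rho QE_0$ for every $\pi$.

*The endpoints exchange names.* Each vertex $(u,i,\alpha)$ lies in at most one such edge, because the name of its image determines the link. This class has size at most $n$, which is at most $\rho QE_0$ for large $\Lambda$.

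*The image lies over a different link.* Define a graph $\Gamma_\pi$ on all links, selected or not. Join two distinct links if $\pi$ maps a potential edge over one to a potential edge over the other. This graph does not depend on the selection. It has maximum degree at most $2Q$ and at most $QE_0/p$ edges.

Suppose this class contains at least $\rho QE_0$ edges. Then at least $\rho E_0$ selected links have a selected neighbor in $\Gamma_\pi$. Each of them belongs to, or is adjacent to, a maximal matching among the selected links. There is therefore a matching of size $r=\lceil\rho E_0/(6Q)\rceil$ whose $2r$ links are all selected. For large $M$, this has probability at most

$$
\binom{QE_0/p}{r}p^{2r}\le\left(\frac{6eQ^2p}{\rho}\right)^r\le M^{-r/2}.
$$

Choose $\Lambda$ so that $r\ge8n$. There are $n!\le M^{3n}$ bijections, so the union bound gives failure probability $o(1)$.

Altogether, with probability $1-o(1)$, every bijection preserves at most $3\rho QE_0$ edges.

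**Bounding the degree.** Given that a link is selected, the expected number of other selected links sharing a name with it is at most $(3^t+\Delta^t)\Lambda$. Delete from both graphs every link for which this number exceeds $(3^t+\Delta^t)\Lambda/\rho^2$. The degrees are now bounded in terms of $\varepsilon$.

By two applications of Markov's inequality, at most $\rho E_0$ links are deleted with probability at least $1-\rho$. At least $(1-\rho)E_0$ links were selected with probability $1-o(1)$. On these events, each graph retains at least $QE_0/2$ edges.

The bijection in the positive case preserves names, so the deletion causes no further losses. It loses at most a $2\rho$ fraction of the remaining edges. In the negative case, every bijection preserves at most a $6\rho$ fraction. The reduction succeeds with probability at least $1-2\rho-o(1)>2/3$. ∎
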